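# Optimal high-dimensional two-sample tests under an unknown number of confounding factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether two normal populations with a spiked covariance differ in mean by more than an imbalance of their latent factors can explain. The imbalance is bounded, but the number of factors is unknown and some may be too weak to detect. We prove that for weak factors the invariant experiment is close in total variation to a Gaussian shift, in which distances are those between the moment sequences of a spectral measure. We then construct one test that is valid for an unspecified, diverging number of factors of any strength. For every fixed $r$, it is asymptotically uniformly most powerful invariant against local alternatives with $r$ weak factors, and it attains the exact minimax power, which we give in closed form. The separation rate is also determined, up to constants depending only on the level, when $r$ diverges.

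*Keywords:* high dimension, mean test, hidden confounding, moment problem, spiked covariance model

## 1. Introduction

Let $X_{k,1},\dots,X_{k,n_k}$, $k=1,2$, be independent samples from $N_p(\mu_k,\Sigma)$, where $\Sigma=\mathbf B\mathbf B^T+\sigma^2\mathbf I_p$. The linearly independent columns of $\mathbf B$ are the loadings of standardized latent factors. Write
$$\mu_1-\mu_2=\mathbf B\beta+\mu_\perp,\qquad \mathbf B^T\mu_\perp=0,\qquad Q=\|\mu_\perp\|^2 .$$
The vector $\beta$ is the imbalance of the factors between the groups, and $\mu_\perp$ is the part of the difference that the factors cannot produce. Our problem is
$$H_0:Q=0\quad\text{vs.}\quad H_1:Q>0. \tag{1}$$
Put $n=n_1+n_2$, $N=n-2$, $\tau=1/n_1+1/n_2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Most earlier work tests $\mu_1=\mu_2$. The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) are disturbed by large spikes, and corrections were given by Ma et al. (2015) and Aoshima and Yata (2018). Wang and Xu (2018) projected the data off the estimated principal subspace. Their statistic estimates $Q$. For a known number of strong spikes and $p=o(n^2)$, their test has asymptotic power
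$$\Phi\Big(-z_\alpha+\frac{Q}{\sigma^2\tau\sqrt{2p}}\Big). \tag{2}$$
Wang (2026) obtained the known-covariance power without requiring $p=o(n^2)$ or strong spikes.

In observational data, factors such as batch or cell composition differ between the groups, and (1) is the question of interest (Leek and Storey, 2007). Its one-sample version is the pricing restriction of arbitrage pricing theory; see Liu et al. (2026). Wang et al. (2017) justified adjustment for a known number of pervasive confounders. McKennan and Nicolae (2019) allowed spikes down to the order $p/n$. However, a spike below $\sigma^2\sqrt{p/n}$ cannot be consistently detected from the sample covariance matrix (Onatski et al., 2013), so the absence of further factors cannot be checked. Zhu (2019) showed, for other parameters, that this uncertainty can be costly.

Some bound on $\beta$ is necessary, since a factor with loading $\epsilon\mu_\perp$ and imbalance $1/\epsilon$ mimics any alternative. In the spirit of sensitivity analysis (Cinelli and Hazlett, 2020), we assume $\|\beta\|^2\le N\tau\gamma^2$. For equal sample sizes, the group means of any combination of factors then differ by at most $2\gamma$ standard deviations.

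We find the best possible power under this bound alone. Suppose that the alternative has at most $r$ factors which are not strong, and let $d=2r+1$. The minimax power at separation $Q$ is asymptotically
$$\Phi\bigg(-z_\alpha+\frac{(d+1)\,Q}{\sigma^2\tau\sqrt{2p}}\Big\{\frac{d(d+1)\,Q}{4\gamma^2\sigma^2\tau\sqrt{Np}}\Big\}^{d}\bigg). \tag{3}$$
One test attains (3) for every $r$, without estimating the number of factors or any loading. Formula (2) is the formal case $d=0$. Behind (3) is a general result: for weak factors, every invariant decision problem in this model reduces to a problem in a Gaussian shift experiment.

Several of our tools are borrowed. Bidiagonal models of Gaussian matrices are due to Silverstein (1985) and Dumitriu and Edelman (2002). For their connection with moments and quadrature, see Golub and Meurant (2010). Ridge versions of Hotelling's statistic were studied by Chen et al. (2011), and limits of such quadratic forms by Bai et al. (2007). Kong and Valiant (2018) combined estimated spectral moments with polynomial approximation. Lower bounds by moment matching appear in Lepski et al. (1999) and Cai and Low (2011). Exponents that depend on a number of atoms are familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

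Section 2 gives the Gaussian approximation. Section 3 constructs the test and establishes its optimality. Section 4 treats diverging $r$, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Asymptotic properties of the two-sample experiment

Throughout, $n$ is sufficiently large. Unless stated otherwise, $C$ and the constants implied by $\lesssim$ are absolute.

**Assumption 1.** *We have $p\ge n$, $\operatorname{rank}\mathbf B\le n^{1/3}$ and $\|\beta\|^2\le N\tau\gamma^2$, where $\gamma\in[0,1]$ is given. The parameters $\mathbf B$, $\beta$, $\sigma^2$ and the rank are unknown.*

Rotate the factors so that $\mathbf B^T\mathbf B=\operatorname{diag}(\lambda_i)$. With $b=\sqrt{Np}$, define
$$x_i=\frac{\lambda_i}{\sigma^2}\sqrt{\frac Np},\qquad c_i=\frac{\beta_i^2}{N\tau},\qquad q=\frac{Q}{\sigma^2\tau b},\qquad \nu=q\delta_0+\sum_ic_ix_i\delta_{x_i}. \tag{4}$$
Here $x_i$ is the $i$th spike in units of the detection threshold, and $\sum c_i\le\gamma^2$. If $\theta=(\mu_1-\mu_2)/\sqrt\tau$, then $\nu$ is the spectral measure of $N\mathbf B\mathbf B^T/(\sigma^2b)$ at the vector $\theta/(\sigma\sqrt b)$. Under $H_0$, it belongs to the convex set $\mathcal N$ of measures $\nu'$ on $(0,\infty)$ with $\int x^{-1}d\nu'\le\gamma^2$.

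Let $m_k(\nu)=\int x^kd\nu$ for $k\ge0$. Let $\mathbf x$ be the decreasing sequence of the $x_i$, padded with zeros. A parameter point is *$h$-weak* if $m_0(\nu)\le h$ and all $x_i\le h$.

Let $y=(\bar X_1-\bar X_2)/\sqrt\tau$. Let $\mathbf X$ be a $p\times N$ matrix of orthonormal within-group contrasts, so that $\mathbf S=\mathbf X\mathbf X^T/N$ is the pooled covariance matrix. A test is *invariant* if it is unchanged when one rigid motion is applied to all observations. Without changing its power, such a test can be taken to depend only on the orbit of $(y,\mathbf X)$ under the maps $(y,\mathbf X)\mapsto(\mathbf Oy,\mathbf O\mathbf X\mathbf O')$, with $\mathbf O,\mathbf O'$ orthogonal.

In this section $\sigma$ is treated as known. Starting from $(y_0,\mathbf X_0)=(y,\mathbf X)/\sigma$, put
$$y_{i+1}=\mathbf X_i^Ty_i/\|y_i\|,\qquad \mathbf X_{i+1}=\mathbf X_i^T\mathbf U_i,$$
where the columns of $\mathbf U_i$ are an orthonormal basis of $y_i^\perp$. The dimensions of the $y_i$ are $D_0=p$, $D_1=N$ and $D_{i+2}=D_i-1$. Let
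$$Y_i=(\|y_i\|^2-D_i)/\sqrt{2D_i},\qquad L=2\lceil\log n\rceil,$$
and let $\mathcal O$ be the orbit of $(y_L,\mathbf X_L)$. Then $(Y_0,\dots,Y_{L-1},\mathcal O)$ is a maximal invariant.

For a power series $M(z)$, let $\mathcal SM=(M-M(0))/z$. Put $\kappa_i=\sqrt{N/p}$ for even $i$ and $\kappa_i=1$ for odd $i$. Define
$$M_0(z)=\sum_{k\ge0}m_k(\nu)z^k,\qquad M_{i+1}=\frac{\mathcal SM_i}{1+\kappa_iM_i},\qquad J_i(\nu)=M_i(0). \tag{5}$$

**Theorem 1.** *There is an absolute constant $h_0>0$ such that the following hold for $h\le h_0$ and all $h$-weak points satisfying Assumption 1.*

*(a) The law of $(Y_0,\dots,Y_{L-1},\mathcal O)$ is within $C(h+n^{-1/5})$ in total variation of*
$$\bigotimes_{i<L}N\big(\sqrt{N/2}\,J_i(\nu),1\big)\otimes R_{\mathbf x}.$$
*The law $R_{\mathbf x}$ depends on the parameter only through $\mathbf x$, and $\mathrm{TV}(R_{\mathbf x},R_{\mathbf x'})\le C\|\mathbf x-\mathbf x'\|_1$.*

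*(b) We have $|J_i(\nu)|\le2h3^{-i}$, and for any two such points*
$$\big\|\{J(\nu)-J(\nu')\}-\{m(\nu)-m(\nu')\}\big\|_2\le Ch\,\|m(\nu)-m(\nu')\|_2 .$$

**Corollary 1.** *For two such points, the most powerful invariant level $\alpha$ test of one against the other has power*
$$\Phi\big(-z_\alpha+\sqrt{N/2}\,\|m(\nu)-m(\nu')\|_2\big)+O\big(h+\|\mathbf x-\mathbf x'\|_1+n^{-1/5}\big),$$
*where the implied constant depends only on $\alpha$.*

**Remark 1.** On a class where $h$ and $\|\mathbf x\|_1$ tend to zero, $\mathcal O$ is asymptotically ancillary. The invariant experiment is then asymptotically equivalent, in Le Cam's sense, to a Gaussian shift. The approximation is not confined to a contiguous neighbourhood of $\mu_1=\mu_2$, because $\sqrt N m_k$ may diverge. This is what allows us to compare two large mean differences of different origins.

## 3. A moment test

We now allow spikes of any size and unknown $\sigma$. Since the moments of $\nu$ may be huge, we start from
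$$F_\nu(t)=\int\frac{d\nu(x)}{x+t}.$$
Let $\mathbf G=(y,\mathbf X)^T(y,\mathbf X)$. Discard its $\lfloor n^{1/3}\rfloor+1$ largest eigenvalues, and let $p\hat\sigma^2$ be the average of the rest. For $t\ge20$, put
$$\zeta_t=p+N-b(t+1/t),\qquad w_t=tb-N,\qquad \hat F(t)=\frac1{\hat\sigma^2w_t\,[(\mathbf G-\hat\sigma^2\zeta_t\mathbf I)^{-1}]_{11}}-1 .$$
We set $\hat F=0$ if $\mathbf G-\hat\sigma^2\zeta_{20}\mathbf I$ is not positive definite. The estimator is an affine function of the ridge Hotelling statistic $y^T(N\mathbf S-\hat\sigma^2\zeta_t\mathbf I)^{-1}y$. Our first statistic is the distance to the null set,
$$T_R=\sqrt N\inf_{\nu'\in\mathcal N}\int_{20}^{40}|\hat F-F_{\nu'}|\,dt .$$

To obtain exact constants, we estimate slightly damped moments. Take integers $K\to\infty$ with $K=O(\log\log\log n)$. Let $t_l=20lK$ for $1\le l\le K$, and $\Omega(x)=\prod_l(1+x/t_l)$. For $k<K$, expand $x^k/\Omega(x)=\sum_l\omega_{kl}/(x+t_l)$, and define
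$$\hat m_k=\sum_l\omega_{kl}\hat F(t_l),\qquad \bar m_k=\int\frac{x^k}{\Omega(x)}\,d\nu,\qquad \hat g=\frac{\hat m_{K-1}}{\prod_lt_l},\qquad g=\frac{\bar m_{K-1}}{\prod_lt_l}.$$
The number $g=\sum_ic_i\prod_l\{x_i/(x_i+t_l)\}$ lies in $[0,\gamma^2]$. It measures the imbalance carried by large spikes.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\lesssim n^{-2/3}$ such that, for all $t\ge20$,*
$$\mathrm E\big(|\hat F(t)-F_\nu(t)|;\mathcal E\big)\lesssim(1+q)n^{-1/2}.$$

*(b) If $q\le1$ and $\bar m_0\le2n^{-1/(2K)}$, then for any sequence $k\le K-2$,*
$$\sqrt{N/2}\,(\hat m_k-\bar m_k)/(1+g)\xrightarrow{\mathcal L}N(0,1).$$

For a polynomial $P$, write $P^2=\sum_k[P^2]_kx^k$ and put
$$\hat\Lambda(P)=(\gamma^2-\hat g)P(0)^2+\sum_{k\ge0}[P^2]_{k+1}\hat m_k .$$
This estimates
$$\Lambda(P)=(\gamma^2-g)P(0)^2+2qP(0)P'(0)+\sum_i\frac{c_i}{\Omega(x_i)}\{P(x_i)^2-P(0)^2\}. \tag{6}$$
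Since $x^K+\prod t_l\le\prod(x+t_l)$, we have $g+\sum c_i/\Omega(x_i)\le\gamma^2$. Hence $\Lambda(P)\ge0$ for every $P$ under $H_0$.

The size of the observed difference selects the degree of $P$. Let $\hat\jmath$ be the integer $j\ge0$, if there is one, with
$$2j+3\le K,\qquad n^{-1/(4j+3)}\le\hat m_0\le n^{-1/(4j+5)} .$$
Let $\mathcal P_j$ consist of the monic polynomials of degree $j+1$ whose other coefficients are at most $1/\log n$ in absolute value. Define
$$T_H=-\frac{\sqrt{N/2}}{1+|\hat g|}\,\min_{P\in\mathcal P_{\hat\jmath}}\hat\Lambda(P),$$
with $T_H=-\infty$ if $\hat\jmath$ does not exist. The proposed test $\phi_n$ rejects $H_0$ when
$$T_H>z_\alpha\quad\text{or}\quad T_R>\log n .$$

For the rest of this section, $\gamma\in(0,1]$ and $\alpha\in(0,1)$ are fixed, and $p\ge n$ grows arbitrarily. A test has *asymptotic level $\alpha$* if its largest rejection probability over all null points satisfying Assumption 1 is at most $\alpha+o(1)$.

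**Theorem 2.** *The test $\phi_n$ has asymptotic level $\alpha$.*

Fix $r\ge0$, and let $h_n=N^{-1/(4r+4)}$. Consider alternatives with $r$ factors and
$$q=q_*h_n,\qquad x_i=u_ih_n,\quad i=1,\dots,r, \tag{7}$$
where $q_*>0$, $0<u_1<\dots<u_r$ and $c_i>0$ are fixed, with $\sum c_i\le\gamma^2$. Put
$$\ell_i=\frac1{u_i}\prod_{k\ne i}\frac{u_k}{u_k-u_i},\qquad \Delta=\frac{q_*^2\prod_iu_i^2}{\big\{\gamma^2-\sum_i(c_i+q_*\ell_i)^2/c_i\big\}_+}\in(0,\infty].$$

**Theorem 3.** *For every $r$ and every sequence (7), the power of $\phi_n$ tends to $\Phi(-z_\alpha+\Delta/\sqrt2)$. No invariant test of asymptotic level $\alpha$ has a larger upper limit of power along this sequence.*

The next result covers all tests and all factor strengths. Fix $\epsilon>0$ and call a factor *strong* if $x_i\ge n^\epsilon$. Let $\mathcal A_n$ contain all points satisfying Assumption 1 that have $q\ge q_*h_n$ and at most $r$ factors which are not strong. With $d=2r+1$, put
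$$\Delta_r(q_*,A)=(d+1)\,q_*\Big\{\frac{d(d+1)q_*}{4A}\Big\}^d .$$

**Theorem 4.** *For every $r\ge0$, $q_*>0$ and $\epsilon>0$,*
$$\inf_{\mathcal A_n}\mathrm E\,\phi_n\to\Phi\big(-z_\alpha+\Delta_r(q_*,\gamma^2)/\sqrt2\big).$$
*No test of asymptotic level $\alpha$, invariant or not, has a larger upper limit of minimum power over $\mathcal A_n$.*

**Remark 2.** This is (3). For balanced samples, the critical value of $Q/\sigma^2$ has order $\sqrt p\,n^{-1/2-1/(4r+4)}$. A single undetectable factor can create a squared mean difference of order $\sigma^2\sqrt{p/n}$. The test therefore certifies direct effects that are polynomially smaller than what undetectable confounding could produce.

**Remark 3.** The spikes in Wang and Xu (2018) are at least of order $\sqrt p$, so their model has $r=0$. Protection against unseen confounders moves their boundary from $\sqrt p/n$ to $\sqrt p/n^{3/4}$, even when no such confounder is present. The least favourable null has just one weak factor.

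## 4. A diverging number of factors

Fix $\alpha\in(0,1/2)$, and now let $r$ and $\gamma$ depend on $n$. Under Assumption 1, let $\rho_r$ be the infimum of those $\rho$ for which some level $\alpha$ test of (1) has power at least $1-\alpha$ whenever $\operatorname{rank}\mathbf B\le r$ and $Q\ge\rho$. Define
$$\Psi_r(\Gamma)=1+\max_{1\le j\le r+1}j^{-2}\,\Gamma^{1-1/(2j)} .$$

**Theorem 5.** *For $n\ge n_0(\alpha)$ and all $p\ge n$, $0\le\gamma\le1$ and $0\le r\le n^{1/3}-1$,*
$$\rho_r\asymp\sigma^2\tau\sqrt p\;\Psi_r(\gamma^2\sqrt N),$$
*with constants depending only on $\alpha$. For a suitable $C_\alpha$, the test that rejects when $T_R>C_\alpha$ attains this rate for all $r$ simultaneously.*

**Remark 4.** The rate in (2) survives confounding exactly when $\gamma=O(n^{-1/4})$. At the other extreme, if $\Gamma=\gamma^2\sqrt N\ge2$ and $r\ge\log\Gamma$, then $\Psi_r(\Gamma)\asymp\Gamma/\log^2\Gamma$. For fixed $\gamma$ and balanced samples, the boundary thus stops growing at $\sigma^2\sqrt{p/n}/\log^2n$.

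## 5. Concluding remarks

Weak confounders cannot be projected out, because their loadings cannot be estimated. They can still be allowed for: a mean difference caused by confounding must be accompanied by excess variance in related directions. The inequalities $\Lambda(P)\ge0$ express this requirement. Theorems 3 and 4 show that checking them loses no asymptotic power.

Our results assume normality, homoscedastic noise and $p\ge n$. The pointwise optimality in Theorem 3 is proved only for the alternatives (7). With strong factors present, we prove minimax optimality. The tuning of $\phi_n$ was chosen to keep the proofs short, and we make no claim about its finite-sample calibration.

## Appendix A. Proofs of the results in Section 2

We use the following bound of Davidson and Szarek (2001, Theorem II.13). If $\mathbf Z$ is a $k\times l$ standard normal matrix, then with probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $\mathbf Z^T\mathbf Z$ are within $\sqrt l+t$ of $\sqrt k$.

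**Lemma 1.** *For $\theta\in\mathbb R^D$ and $\mathbf R\in\mathbb R^{D\times D'}$, let $P(\theta,\mathbf R)$ be the law of the orbit of $(\theta,\mathbf R)$ plus standard normal noise. Suppose $\mathbf R,\mathbf R'$ have rank at most $s\le\min(D,D')/2$, and squared singular values $a_i,a_i'\le\sqrt{DD'}/8$. Then*
$$\mathrm{TV}\big(P(\theta,\mathbf R),P(0,\mathbf R')\big)\lesssim\frac{\|\theta\|^2}{\sqrt D}+\frac{\sum_i|a_i-a_i'|}{\sqrt{DD'}} .$$

*Proof.* We may assume $\|\theta\|^2\le\sqrt D/8$. Random rotations do not change the orbit. So we take $\theta=\sum_{i=0}^s\vartheta_iu_i$ and $\mathbf R=\sum_{i=0}^s\sqrt{a_i}u_iv_i^T$, where $a_0=0$ and $(u_i),(v_i)$ are independent uniform orthonormal frames.

Change the pairs $(\vartheta_i,a_i)$ one at a time, conditioning on the other frame vectors. Then $u_i,v_i$ are uniform unit vectors in dimensions $k=D-s$ and $k'=D'-s$. Only the component of the data in these subspaces is affected. There, the likelihood ratios with respect to noise for two values $(\vartheta,a)$ and $(\vartheta',a')$ have inner product
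$$\mathrm E\exp\big(\vartheta\vartheta'\xi+\sqrt{aa'}\,\xi\xi'\big)=\sum_{j,l\ge0}e_{jl}(AA')^j(BB')^l .$$
Here $\xi,\xi'$ are coordinates of independent uniform unit vectors, $A=\vartheta^2/\sqrt k$ and $B=a/\sqrt{kk'}$. From $\mathrm E\xi^{2j}\le(2j-1)!!/k^j$,
$$0\le e_{jl}\le\frac{(2j+2l-1)!!\,(2l-1)!!}{(2j)!\,(2l)!}\le4^{j+l}.$$
All of $A,A',B,B'$ are at most $1/4$. The squared $L^2$ distance between the likelihood ratios is therefore
$$\sum e_{jl}(A^jB^l-A'^jB'^l)^2\lesssim(|A-A'|+|B-B'|)^2 .$$
Summing the resulting total variation bounds over $i$ proves the lemma. □

**Proof of Theorem 1.** For a power series put $\|f\|=\sum4^k|f_k|$, and let $\|f\|_2$ be the $\ell^2$ norm of its coefficients. Then
$$\|ff'\|\le\|f\|\|f'\|,\qquad\|ff'\|_2\le\|f\|\|f'\|_2,\qquad\|\mathcal Sf\|\le\|f\|/4 .$$

*Part (b).* We have $\|M_0\|\le2h$, and (5) gives $\|M_i\|\le2h3^{-i}$. Let $\partial_i=M_i-M_i'$. By (5),
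$$\partial_{i+1}=\mathcal S\partial_i+e_i,\qquad\|e_i\|_2\lesssim h3^{-i}\|\partial_i\|_2 .$$
Thus $\|\partial_i\|_2\le2\|\partial_0\|_2$. The sequence $(\partial_i(0))_{i\ge0}$ is the coefficient sequence of $\partial_0+\sum_iz^{i+1}e_i$. This proves (b).

*Part (a).* Take $\sigma=1$ and $s=\lfloor n^{1/3}\rfloor$. Then $(y_0,\mathbf X_0)$ equals $(\theta_0,\mathbf R_0)=(\theta+\mathbf Bf,\mathbf B\mathbf F^T)$ plus standard noise, where $f,\mathbf F$ are standard normal factor scores. Let $\mathcal F_i$ be generated by $f,\mathbf F,y_0,\dots,y_{i-1}$. By induction, given $\mathcal F_i$, the pair $(y_i,\mathbf X_i)$ is $(\theta_i,\mathbf R_i)$ plus standard noise, where
$$\theta_{i+1}=\mathbf R_i^Ty_i/\|y_i\|,\qquad\mathbf R_{i+1}=\mathbf R_i^T\mathbf U_i,\qquad\mathbf R_{i+1}\mathbf R_{i+1}^T=\mathbf R_i^T\mathbf R_i-\theta_{i+1}\theta_{i+1}^T. \tag{8}$$

We first derive an exact random version of (5). Let $\bar D_i=p$ for even $i$ and $\bar D_i=N$ for odd $i$. Put $\varsigma_i=\kappa_i\bar D_i$, so that $N\le\varsigma_i\le b$, $b\varsigma_i/\varsigma_{i+1}=\bar D_i$ and $\varsigma_{i+1}/b=\kappa_i$. With $\mathbf H_i=\mathbf R_i\mathbf R_i^T/b$, define
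$$\hat M_i=\varsigma_i^{-1}\sum_{k\ge0}z^k\theta_i^T\mathbf H_i^k\theta_i,\qquad U_i=\varsigma_i^{-1}\sum_{k\ge0}z^k\big(y_i^T\mathbf H_i^{k+1}y_i-\theta_i^T\mathbf H_i^{k+1}\theta_i\big),$$
and $V_i=(\|y_i\|^2-\|\theta_i\|^2-\bar D_i)/\bar D_i$. The first relation in (8) gives
$$\varsigma_{i+1}^{-1}\theta_{i+1}^T(\mathbf I-z\mathbf R_i^T\mathbf R_i/b)^{-1}\theta_{i+1}=\frac{\mathcal S\hat M_i+U_i}{1+\kappa_i\hat M_i(0)+V_i}.$$
The last relation in (8) and the Sherman–Morrison formula then yield
$$\hat M_{i+1}=\frac{\mathcal S\hat M_i+U_i}{1+\kappa_i\hat M_i+V_i+\kappa_izU_i}. \tag{9}$$

Next we bound $E_i=\|\hat M_i-M_i\|$. Put $\Xi=\mathbf F^T\mathbf F/N-\mathbf I$, so that $\mathrm E\|\Xi\|^2\lesssim s/N$. Let $a=\theta/\sqrt b$ and $\mathbf C=\mathbf B\sqrt{N/b}$. Both have squared norm at most $h$. The $k$th coefficient of $\hat M_0$ is
$$(a+\mathbf Cf/\sqrt N)^T\{\mathbf C(\mathbf I+\Xi)\mathbf C^T\}^k(a+\mathbf Cf/\sqrt N).$$
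Expand this on the event $\|\Xi\|\le1$. The term free of $f$ and $\Xi$ is $m_k(\nu)$. The terms involving $f$ have total expected modulus $\lesssim h(2h)^k(N^{-1/2}+s/N)$. Of the others, each of the $k$ terms linear in $\Xi$ has expected modulus $\lesssim h^{k+1}N^{-1/2}$, and the rest total at most $h(2h)^k\|\Xi\|^2$. Hence $\mathrm E(E_0;\|\Xi\|\le1)\lesssim hN^{-1/2}$.

Let $\mathcal G_i\in\mathcal F_i$ be the event that $\|\Xi\|\le1$ and that $E_0$, $\|U_j\|$ and $|V_j|$, $j<i$, are all at most $n^{-1/4}$. Comparing (9) with (5) shows inductively that $E_i\lesssim n^{-1/4}$ on $\mathcal G_i$, and that on $\mathcal G_{i+1}$,
$$E_{i+1}\le E_i/2+C\|U_i\|+C\|M_i\|\,|V_i| .$$
On $\mathcal G_i$, the matrix $\mathbf H_i$ has norm at most $2h$ and rank at most $s$. Therefore $\mathrm E(|V_i|\mid\mathcal F_i)\lesssim N^{-1/2}$, and
$$\mathrm E(\|U_i\|\mid\mathcal F_i)\lesssim h\Big(\sqrt{\hat M_i(0)/N}+\frac sN\Big)\lesssim h\Big(\frac{3^{-i/2}}{\sqrt N}+E_i+\frac sN\Big).$$
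Take expectations and sum over $i$, using $Ls\lesssim\sqrt N$. Together with Markov's inequality, this gives
$$\sum_{i\le L}\mathrm E(E_i;\mathcal G_i)\lesssim hN^{-1/2},\qquad\Pr(\mathcal G_L^c)\lesssim Ln^{-1/4}. \tag{10}$$

Given $\mathcal F_i$, the variable $\|y_i\|^2$ has the law of $\chi^2_{D_i-1}+\|\theta_i\|^2+2\|\theta_i\|\xi+\xi^2$, with $\xi$ an independent standard normal variable. By the local limit theorem for $\chi^2$, this is within $O(N^{-1/2})$ in total variation of a normal law with mean $D_i+\|\theta_i\|^2$ and variance $2D_i+4\|\theta_i\|^2$. On $\mathcal G_i$, the conditional law of $Y_i$ is consequently within
$$C\big(N^{-1/2}+\sqrt NE_i+|J_i|\big) \tag{11}$$
of $N(\sqrt{N/2}\,J_i,1)$.

Finally, define $R_{\mathbf x}=P(0,\mathbf R)$, where $\mathbf R$ is $D_L\times D_{L+1}$ with squared singular values $bx_i$. Lemma 1 gives the stated Lipschitz bound. The spectrum of $\mathbf H_0$ is within $sh\|\Xi\|$ of $\mathbf x$ in $\ell^1$, and $s\,\mathrm E\|\Xi\|\lesssim1$. By (8), passing from $\mathbf H_i$ to $\mathbf H_{i+1}$ can only decrease the ordered eigenvalues, and their total decrease is $\|\theta_{i+1}\|^2/b\le\hat M_{i+1}(0)$. By Lemma 1, on $\mathcal G_L$ the conditional law of $\mathcal O$ given $\mathcal F_L$ is within
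$$C\Big(\sqrt N\hat M_L(0)+sh\|\Xi\|+\sum_{i\le L}\hat M_i(0)\Big) \tag{12}$$
of $R_{\mathbf x}$.

By telescoping, the distance from a joint law to a product law is at most the sum of the expected conditional distances. Thus (10)–(12) give the bound $C(h+L^2n^{-1/4})$, which proves (a). □

**Proof of Corollary 1.** Replace both laws by their approximations, and $R_{\mathbf x'}$ by $R_{\mathbf x}$. By Theorem 1(b), the normal means are at distance
$$(1+O(h))\sqrt{N/2}\,\|m(\nu)-m(\nu')\|_2+O(h).$$
Now apply the Neyman–Pearson lemma. The optimal power is concave in the level, and hence Lipschitz near $\alpha$. □

## Appendix B. Proofs of the results in Section 3

**Proof of Proposition 1.** Take $\sigma=1$, and drop the subscript $t$ when convenient. Choose a subspace of dimension $s=\operatorname{rank}\mathbf B+1$ containing $\theta$ and the columns of $\mathbf B$. In it, $(y,\mathbf X)$ has coordinates
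$$\mathbf Y=(\theta_1+\Sigma_1^{1/2}\xi,\ \Sigma_1^{1/2}\mathbf Z),$$
where $\theta_1,\Sigma_1$ are the restrictions of $\theta,\Sigma$, and $\xi,\mathbf Z$ are standard normal. Then $\mathbf G=\mathbf Y^T\mathbf Y+\mathbf W$, with $\mathbf W\sim\mathrm{Wishart}_{N+1}(p-s,\mathbf I)$ independent of $\mathbf Y$.

Put $\Xi=\mathbf Z\mathbf Z^T/N-\mathbf I$, and let $\overline{\operatorname{tr}}$ denote the normalized trace. Let $\mathcal E_1$ be the event that the spectrum of $\mathbf W$ lies in $I=[p-5b,p+9b]$. Let $\mathcal E\subset\mathcal E_1$ require in addition that
$$|\overline{\operatorname{tr}}\,\mathbf W-p|\le3bn^{-2/3},\qquad\|\Xi\|+\|\xi\|/\sqrt N\le Cn^{-1/3}.$$
The Davidson–Szarek and Chebyshev inequalities give $\Pr(\mathcal E_1^c)\le2e^{-N/2}$ and $\Pr(\mathcal E^c)\lesssim n^{-2/3}$. On $\mathcal E_1$, the spectrum of $(\mathbf W-\zeta\mathbf I)/w$ lies in $[1/2,2]$. Define
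$$\mathbf E_t=w_t(\mathbf W-\zeta_t\mathbf I)^{-1}-\mathbf I .$$

*Step 1.* We show that
$$\mathrm E\{(\overline{\operatorname{tr}}\,\mathbf E_t)^2;\mathcal E_1\}\lesssim n^{-4/3}. \tag{13}$$
Let $f$ be $1+\overline{\operatorname{tr}}\,\mathbf E_t$, computed after clipping the eigenvalues of $\mathbf W$ to $I$. It is a Lipschitz function of the underlying normal matrix, with constant $C\sqrt p/(w\sqrt N)\lesssim1/N$. The Gaussian Poincaré inequality gives $\operatorname{Var}f\lesssim N^{-2}$.

Put $f_0=\mathrm Ef$ and $\varphi=1/[(\mathbf W-\zeta\mathbf I)^{-1}]_{11}$. Given eigenvalues in $I$, the variable $w/\varphi\in[1/2,2]$ has mean $f$ and variance $O(1/N)$. Hence $\mathrm E(\varphi;\mathcal E_1)=w/f_0+O(w/N)$.

On the other hand, split the underlying normal matrix as $(\xi_2,\mathbf Z_2)$, and put $\mathbf W_2=\mathbf Z_2^T\mathbf Z_2$. Then $\varphi=\xi_2^T\mathbf A\xi_2-\zeta$, where
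$$\mathbf A=\mathbf I-\mathbf Z_2(\mathbf W_2-\zeta\mathbf I)^{-1}\mathbf Z_2^T,\qquad\operatorname{tr}\mathbf A=p-s-N-\zeta\operatorname{tr}(\mathbf W_2-\zeta\mathbf I)^{-1}.$$
The event that the spectrum of $\mathbf W_2$ lies in $I$ contains $\mathcal E_1$. On it, $\xi_2^T\mathbf A\xi_2-\operatorname{tr}\mathbf A$ has conditional mean zero and variance $O(p)$. Its expectation over $\mathcal E_1$ is thus $O(\sqrt p\,e^{-N/4})$. By interlacing, $w\operatorname{tr}(\mathbf W_2-\zeta\mathbf I)^{-1}=Nf+O(1)$ on $\mathcal E_1$. Since $p-N-\zeta$ and $\zeta N/w$ are $O(w)$, we obtain
$$w/f_0=p-N-\zeta-\zeta Nf_0/w+O(wn^{-2/3}).$$
The definitions give $w=p-N-\zeta-\zeta N/w$. Subtracting,
$$(1-f_0)(1/f_0-\zeta N/w^2)=O(n^{-2/3}).$$
The second factor exceeds $1/4$, which proves (13).

*Step 2.* We expand $\hat F$. Interlacing gives $|\hat\sigma^2-1|\lesssim n^{-2/3}b/p$ on $\mathcal E$. As $\mathbf G-\zeta\mathbf I\succeq(w/2)\mathbf I$, replacing $\hat\sigma$ by $1$ multiplies $1+\hat F$ by $1+O(n^{-2/3})$.

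Let $\mathcal U$ be spanned by the first coordinate vector and the rows of $(0,\mathbf Z)$. Let $\mathbf E_{\mathcal U}$ be the compression of $\mathbf E_t$ to $\mathcal U$. After the replacement, minimizing first over the component orthogonal to $\mathcal U$ gives
$$1+\hat F=\min_{x:\,x_1=1}\frac{x^T(\mathbf G-\zeta\mathbf I)x}{w}=\min_{x\in\mathcal U:\,x_1=1}\Big\{x^T(\mathbf I+\mathbf E_{\mathcal U})^{-1}x+\frac{\|\mathbf Yx\|^2}{w}\Big\}.$$
Let $\psi$ and $x_*$ be the minimum and minimizer with $\mathbf E_{\mathcal U}$ replaced by zero. The objective is uniformly strongly convex and $\|x_*\|^2\le\psi$. Hence
$$1+\hat F=\psi-x_*^T\mathbf E_tx_*+O(\psi\|\mathbf E_{\mathcal U}\|^2).$$

Put $a=(N\Sigma_1+w\mathbf I)^{-1/2}\theta_1$ and $\mathbf C=\{N\Sigma_1(N\Sigma_1+w\mathbf I)^{-1}\}^{1/2}$. Then $\|a\|^2=F_\nu(t)\le1+q$ and $\|\mathbf C\|\le1$. With $\tilde a=a+\mathbf C\xi/\sqrt N$, the ridge regression formulas read
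$$\psi=1+\tilde a^T(\mathbf I+\mathbf C\Xi\mathbf C)^{-1}\tilde a,\qquad x_*=x\big(\mathbf C(\mathbf I+\mathbf C\Xi\mathbf C)^{-1}\tilde a\big),$$
where $x(v)=(1,-v^T\mathbf Z/\sqrt N)^T$. Setting $v_t=\mathbf Ca$, we find on $\mathcal E$ that
$$\hat F(t)-F_\nu(t)=\frac{2v_t^T\xi}{\sqrt N}-v_t^T\Xi v_t-x(v_t)^T\mathbf E_t\,x(v_t)+(1+q)\,O\big(n^{-2/3}+\|\mathbf E_{\mathcal U}\|^2\big). \tag{14}$$

The eigenvectors of $\mathbf W$ are Haar distributed, independently of its eigenvalues and of $\mathbf Y$. By concentration on the sphere, the quadratic form of the traceless part of $\mathbf E_t$ at a fixed unit vector is conditionally sub-Gaussian on $\mathcal E_1$, with variance proxy $C/N$. Polarization, a net of size $9^{s+1}$ and (13) now give, for fixed $x,x'$,
$$\mathrm E\{(x^T\mathbf E_tx')^2;\mathcal E_1\}\lesssim\|x\|^2\|x'\|^2/N,\qquad\mathrm E(\|\mathbf E_{\mathcal U}\|^2;\mathcal E_1)\lesssim n^{-2/3}. \tag{15}$$
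Part (a) follows from (14) and (15).

*Step 3.* We prove (b). Note that $|\omega_{kl}|\le K^{CK}$, and that $K^{CK}=o(\log n)$ for every $C$. Since $\int(1+x)^{-1}d\nu\le2$ and $\Omega(x)\le(1+x)^K$, Hölder's inequality gives
$$\iota:=\int(1+x)^{-2}d\nu\lesssim\bar m_0^{1/(K-1)}\lesssim n^{-1/(2K^2)} .$$
Direct calculation shows that
$$v_t^Tv_{t'}=\int\frac{x+\sqrt{N/p}}{(x+t)(x+t')}\,d\nu .$$
With $v=v_{t_1}$, both $\|v_{t_l}-v\|^2$ and $|\|v\|^2-g|$ are therefore at most $K^C\iota$.

By (15), replacing each $v_{t_l}$ by $v$ in (14) changes $\hat m_k$ by $o_P(n^{-1/2})$. For $k\le K-2$ we have $\sum_l\omega_{kl}=0$, so the first two terms of (14) cancel. Thus
$$\hat m_k-\bar m_k=-x(v)^T\mathbf A_kx(v)+o_P(n^{-1/2}),\qquad\mathbf A_k=\sum_l\omega_{kl}\mathbf E_{t_l}.$$
Here $\|x(v)\|^2=1+g+o_P(1)$, $\overline{\operatorname{tr}}\,\mathbf A_k=o_P(n^{-1/2})$, and $\|\mathbf A_k\|\le K^{CK}$ on $\mathcal E$.

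For $t\ne t'$ among the $t_l$, the resolvent identity and (13) give
$$\overline{\operatorname{tr}}\,\mathbf E_t\mathbf E_{t'}=\frac{w_{t'}-w_t}{\zeta_t-\zeta_{t'}}-1+O_P(K^Cn^{-1/3})=\frac1{tt'-1}+O_P(K^Cn^{-1/3}).$$
The case $t=t'$ follows by comparison with $t'=t+n^{-1/3}$. Moreover, $\sum_{l,l'}\omega_{kl}\omega_{kl'}/(t_lt_{l'}-1)$ is the sum of the squared Taylor coefficients of $x^k/\Omega(x)$. By Parseval's identity, it is the average of $|\Omega|^{-2}$ on the unit circle. This tends to one because $\sum1/t_l\to0$. So $\overline{\operatorname{tr}}\,\mathbf A_k^2\to1$ in probability.

Given $\mathbf Y$ and the eigenvalues of $\mathbf W$, the direction of $x(v)$ in the eigenbasis is uniform. Represent it as a normalized standard normal vector. Lyapunov's theorem then proves (b). □

**Proof of Theorem 2.** Take any sequence of null points. Proposition 1(a) gives $T_R=O_P(1)$. Whenever $q\le1$, it also gives $\max_k|\hat m_k-\bar m_k|=O_P(K^{CK}n^{-1/2})$. Consequently $\hat g-g=o_P(1)$, and uniformly over $P\in\mathcal P_j$,
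$$\hat\Lambda(P)=\Lambda(P)+\hat m_{2j+1}-\bar m_{2j+1}+o_P(n^{-1/2}). \tag{16}$$
The windows defining $\hat\jmath$ lie above $n^{-1/3}$, and they are separated by ratios tending uniformly to infinity. So, outside an event of probability $o(1)$, at most one deterministic $j$ can be selected, and only if $\bar m_0\le2n^{-1/(2K)}$. Since $\Lambda(P)\ge0$, (16) and Proposition 1(b) give $\Pr(T_H>z_\alpha)\le\alpha+o(1)$. □

**Proof of Theorem 3.** Let $\nu_*=q_*\delta_0+\sum c_iu_i\delta_{u_i}$. Define a linear functional on polynomials by $\mathcal I(1)=\gamma^2$ and $\mathcal I(x^{k+1})=m_k(\nu_*)$. Then
$$\mathcal I(P^2)=\gamma^2P(0)^2+2q_*P(0)P'(0)+\sum c_i\{P(u_i)^2-P(0)^2\}.$$
Let $P$ have degree at most $r+1$, with coefficient $e$ of $x^{r+1}$. Lagrange interpolation at $0,u_1,\dots,u_r$ gives
$$P'(0)=e(-1)^r\prod u_i+\sum\ell_i\{P(u_i)-P(0)\}. \tag{17}$$
Put $\mathcal D=\gamma^2-\sum(c_i+q_*\ell_i)^2/c_i$. Completing squares,
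$$\mathcal I(P^2)=\mathcal DP(0)^2+2e(-1)^rq_*P(0)\prod u_i+\sum c_i\{P(u_i)+q_*\ell_iP(0)/c_i\}^2. \tag{18}$$
For monic $P$ of degree $r+1$, the values $P(0),P(u_1),\dots,P(u_r)$ are unrestricted. So the infimum of $\mathcal I(P^2)$ over such $P$ is $-\Delta$.

Fix such a $P$. For large $n$, the polynomial $P_n(x)=h_n^{r+1}P(x/h_n)$ belongs to $\mathcal P_r$. We have $g\to0$, $\Pr(\hat\jmath=r)\to1$ and $\sqrt N\Lambda(P_n)\to\mathcal I(P^2)$. By (16) and Proposition 1(b), the lower limit of the power is at least $\Phi(-z_\alpha-\mathcal I(P^2)/\sqrt2)$. Optimizing over $P$ gives $\Phi(-z_\alpha+\Delta/\sqrt2)$.

For the converse, we may assume $\mathcal D>0$. By (18), $\mathcal I(P^2)>0$ for nonzero $P$ of degree at most $r$. Gauss quadrature then provides weights $c_i'>0$ at the $r+1$ simple real zeros $u_i'$ of the monic minimizer $P_*$, such that
$$\mathcal I(f)=\sum c_i'f(u_i')\quad\text{whenever }\deg f\le2r+1 .$$
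The zeros are positive, because $\mathcal I(xP^2)=\int P^2d\nu_*>0$ for nonzero $P$ of degree at most $r$. Also $\sum c_i'=\gamma^2$.

The measure $\nu_*'=\sum c_i'u_i'\delta_{u_i'}$ shares the moments of orders $0,\dots,2r$ with $\nu_*$, and
$$m_{2r+1}(\nu_*')-m_{2r+1}(\nu_*)=\sum c_i'P_*(u_i')^2-\mathcal I(P_*^2)=\Delta .$$
Take the null point with spikes $h_nu_i'$ and weights $c_i'$. Rescaling multiplies the $k$th moments by $h_n^{k+1}$, so $\sqrt N\|m(\nu)-m(\nu')\|_2\to\Delta$. Corollary 1 gives the upper bound for all invariant tests, including $\phi_n$. □

**Lemma 2.** *Let $q,A>0$, $d=2r+1$ and $a=d(d+1)q/(4A)$.*

*(a) There are measures $\nu=q\delta_0+\sum_{i=1}^rc_iu_i\delta_{u_i}$ and $\nu'=\sum_{i=0}^rc_i'u_i'\delta_{u_i'}$, whose positive atoms interlace in $(0,4a)$, with $\sum c_i\le\sum c_i'=A$. Their moments of orders below $d$ agree, and $m_d(\nu')-m_d(\nu)=\Delta_r(q,A)$.*

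*(b) For any $0<u_1<\dots<u_r$, there is a monic $P$ of degree $r+1$ with $|P(u_i)|\le|P(0)|$ for all $i$, and*
$$AP(0)^2+2qP(0)P'(0)\le-\Delta_r(q,A).$$

*Proof.* (a) Put $y_j=\cos\{j\pi/(d+1)\}$. Place mass $q$ at zero, and mass $q(1+y_j)$ at $2a(1-y_j)$ for $1\le j\le d$. Assign zero and the even $j$ to $\nu$, and the odd $j$ to $\nu'$.

Let $f$ have degree at most $d+1$. By discrete orthogonality of the Chebyshev polynomials $T_k$, the sum $\sum_{j=0}^{d+1}(-1)^jf(y_j)$, with its end terms halved, is $(d+1)2^{-d}$ times the coefficient of $y^{d+1}$ in $f$. Take $f(y)=q(1+y)\{2a(1-y)\}^k$. The moments then agree for $k<d$, and $m_d(\nu')-m_d(\nu)=(d+1)qa^d=\Delta_r(q,A)$.

The $y_j$ with odd $j$ are the zeros of $T_{r+1}$, so $\sum_{j\text{ odd}}(1-y_j)^{-1}=(r+1)^2$. Hence
$$\sum c_i'=\frac q{2a}\sum_{j\text{ odd}}\frac{1+y_j}{1-y_j}=\frac{q\,d(d+1)}{4a}=A .$$
The summands decrease with $j$, so $\sum c_i\le A$.

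(b) Let $-V(u)$ be the infimum of $AP(0)^2+2qP(0)P'(0)$ under the stated constraints. By (17),
$$V(u)=\frac{q^2\prod u_i^2}{\big(A-4q\sum_i\max(\ell_i,0)\big)_+},$$
and the infimum is attained when finite. On the region $u_1<\dots<u_r$, the signs of the $\ell_i$ are constant. Furthermore,
$$\log|\ell_i|=-\log u_i-\sum_{k\ne i}\log|1-u_i/u_k|$$
is convex in $(\log u_1,\dots,\log u_r)$. So $\log V$ is an extended-valued convex function of these variables.

If all $u_i\le4a$, then $P(x)=2(-a)^{r+1}T_{r+1}(1-x/(2a))$ is feasible. Its objective value is
$$4a^{d+1}\{A-q(r+1)^2/a\}=-\Delta_r(q,A).$$
Thus $V\ge\Delta_r(q,A)$ near the nodes in (a). At those nodes, part (a) shows that every feasible $P$ satisfies
$$AP(0)^2+2qP(0)P'(0)\ge AP(0)^2+\int\frac{P^2-P(0)^2}{x}\,d\nu=\sum c_i'P(u_i')^2-\Delta_r(q,A).$$
So $V=\Delta_r(q,A)$ there. This is a local minimum of $V$, and by convexity it is global. □

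**Lemma 3.** *Let $\nu$ be as in (4), $\nu'\in\mathcal N$ and $\eta\ge\int_{20}^{40}|F_\nu-F_{\nu'}|$. Let $P$ have degree less than $k$, with $P(0)=1$. There are $s_1,\dots,s_k\in[20,40]$ such that $f(x)=P(x)/\prod_l(1+x/s_l)$ satisfies*
$$q\le80^k\eta\max_{[-40,-20]}|P|+\gamma^2\sup_{x>0}xf(x)-\sum_ic_ix_if(x_i).$$

*Proof.* Take $s_l=20+20(l-1+u)/k$. By averaging, some $u\in[0,1]$ gives $\sum_l|F_\nu(s_l)-F_{\nu'}(s_l)|\le k\eta/20$. The coefficient of $1/(x+s_l)$ in $f$ is $P(-s_l)\prod_js_j/\prod_{j\ne l}(s_j-s_l)$. The denominator has modulus $(20/k)^{k-1}(l-1)!(k-l)!\ge1$. Therefore $|\int f\,d(\nu-\nu')|\le80^k\eta\max|P|$. Now use $\int f\,d\nu=q+\sum c_ix_if(x_i)$ and $\int x^{-1}d\nu'\le\gamma^2$. □

**Proof of Theorem 4.** We use the Hunt–Stein theorem for the group of rigid motions (Lehmann and Romano, 2005, Section 8.5). It states that for any test, there is an invariant test whose power at each point lies between the infimum and supremum of the original power over the orbit of that point.

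Rescale the pair in Lemma 2(a), with $q=q_*$ and $A=\gamma^2$, as in (7). Corollary 1 then gives the upper bound on the minimum power of any test.

For attainment, take any sequence of points in $\mathcal A_n$. We may pass to subsequences, and constants may now depend on $r,q_*,\epsilon$. Fix $0<\chi<1/(4r+4)-1/(4r+5)$.

*Case 1: $q$, or some $x_i<n^\epsilon$, exceeds $h_nn^\chi$.* Put $a=\min(q,1)/2$ and
$$P(x)=(1-x/a)\prod(1-x/x_i)^2,\qquad H=a^{-1}\prod\min(x_i,1)^{-2},$$
with products over $a<x_i<n^\epsilon$. Then $xP(x)\le a$ on $[0,\infty)$, and $P\ge0$ at all spikes below $n^\epsilon$. Also $|P(x)|\lesssim H(1+|x|)^{2r+1}$.

Apply Lemma 3 with a fixed $k\ge2r+2+1/\epsilon$. At strong spikes $x|f(x)|\lesssim H/n$, so $q\le a+CH(\eta+1/n)$. In the present case $q/H\gtrsim(1+q)n^{2\chi}N^{-1/2}$. Thus every $\nu'\in\mathcal N$ satisfies
$$\sqrt N\int_{20}^{40}|F_\nu-F_{\nu'}|\gtrsim(1+q)n^{2\chi}.$$
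Proposition 1(a) gives $\Pr(T_R>\log n)\to1$.

*Case 2: $q$ and all $x_i<n^\epsilon$ are at most $h_nn^\chi$.* Since $K\to\infty$, strong factors contribute $o(n^{-1/2})$ to $\bar m_0$ and, for $P\in\mathcal P_r$, to the sum in (6). Hence $\Pr(\hat\jmath=r)\to1$, and Proposition 1(b) applies.

Assume that $g\to g_\infty$, that the number of the remaining spikes is constant, and that each of their ratios $x_i/h_n$ converges in $[0,\infty]$. Let $r'$ be the number of distinct limits in $(0,\infty)$. Fix $A>\gamma^2-g_\infty$. Take $P_1$ of degree $r'+1$ from Lemma 2(b), for these limits and $q_*$. Note that $P_1(0)P_1'(0)<0$.

Let $P_2$ be monic of degree $r-r'$. Its zeros are the diverging ratios $x_i/h_n$, completed by copies of $\log n$. Then $P_2/P_2(0)\to1$ coefficientwise, and $P_n(x)=h_n^{r+1}(P_1P_2)(x/h_n)$ belongs to $\mathcal P_r$ for large $n$. Using $q\ge q_*h_n$ in (6), we get
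$$\sqrt N\Lambda(P_n)\le P_2(0)^2\{-\Delta_{r'}(q_*,A)+o(1)\}+o(1).$$

If $r'<r$, then $P_2(0)^2\to\infty$, and by (16) the power tends to one. If $r'=r$, then $P_2=1$. Letting $A\downarrow\gamma^2-g_\infty$, the lower limit of the power is at least
$$\Phi\Big(-z_\alpha+\frac{\Delta_r(q_*,\gamma^2)}{\sqrt2\,(1+g_\infty)(1-g_\infty/\gamma^2)^d}\Big).$$
Since $\gamma\le1$, we have $(1+g_\infty)(1-g_\infty/\gamma^2)^d\le1$. The theorem follows. □

## Appendix C. Proof of the result in Section 4

**Proof of Theorem 5.** Put $\Gamma=\gamma^2\sqrt N$, and note that $Q=\sigma^2\tau\sqrt p\,\sqrt Nq$.

*Lower bound.* We use the Hunt–Stein theorem and Corollary 1. Let $c>0$ be small, depending on $\alpha$. Comparing $\nu=cN^{-1/2}\delta_0$ with $\nu'=0$ gives $\rho_r\ge c\sigma^2\tau\sqrt p$. This suffices when $\Gamma\le1$.

For $\Gamma>1$ and $j\le r+1$, let $h=c\Gamma^{-1/(2j)}$. Take the pair in Lemma 2(a) with $d=2j-1$, $A=\gamma^2$ and $4a=h$. Both measures have mass at most $\gamma^2h$. Interlacing gives $\|\mathbf x-\mathbf x'\|_1\le h$, and
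$$N\|m(\nu)-m(\nu')\|_2^2\le\Gamma^2\sum_{k\ge2j-1}h^{2k+2}\le2c^4 .$$
For small $c$ and large $n$, no level $\alpha$ test has power $1-\alpha$ throughout the orbit of the alternative. Its separation is
$$\sqrt Nq=\frac{\Gamma h}{d(d+1)}\ge\frac{c}{4j^2}\,\Gamma^{1-1/(2j)} .$$

*Upper bound.* We claim that if $\operatorname{rank}\mathbf B\le r$ and $\eta>0$ is as in Lemma 3, then
$$q\lesssim\eta\,\Psi_r(\gamma^2/\eta). \tag{19}$$
For $0<a\le160$, consider the Fejér-type polynomial
$$P_{k,a}(x)=\frac{a\{1-T_k(1-2x/a)\}}{2k^2x}.$$
It has degree $k-1$ and value one at zero, and $0\le xP_{k,a}(x)\le a/k^2$ on $[0,a]$. For even $k$, it is nonpositive on $[a,\infty)$. Since $|T_k(y)|\le|2y|^k$ for $|y|\ge1$, it is bounded by $12(480/a)^{k-1}$ on $[-40,-20]$.

For $a=160$, we have $|xP_{k,a}(x)|\le160k^{-2}(1+x/40)^k$ for all $x\ge0$. Lemma 3 gives
$$q\le320\gamma^2/k^2+C^k\eta\qquad\text{for every }k\ge1. \tag{20}$$

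Next let $j=r+1$ and $0<H\le1$. Adding spikes of weight zero if necessary, order the spikes as $0=x_0<x_1\le\dots\le x_r$. Put $a_i=H(i+1)^2/j^2$, and let $l$ be the largest $i$ with $x_i\le a_i$. The polynomial
$$P(x)=P_{2l+2,a_l}(x)\prod_{i>l}(1-x/x_i)^2$$
has degree $2j-1$ and is nonnegative at every $x_i$. It satisfies $xP(x)\le H/(4j^2)$ for all $x\ge0$. On $[-40,-20]$,
$$|P|\le12\Big(\frac{480}{a_l}\Big)^{2l+1}\prod_{i>l}\Big(\frac{41}{a_i}\Big)^2\le12\Big(\frac{480}H\Big)^{2j-1}\Big(\frac{j^j}{j!}\Big)^4 .$$
By Lemma 3, there is an absolute $C_0>1$ such that
$$q\le\gamma^2H/j^2+(C_0/H)^{2j-1}\eta. \tag{21}$$

Write $\Gamma'=\gamma^2/\eta$. If $\Gamma'$ is below a large absolute constant, (20) with $k=1$ gives (19). Otherwise put $H=2C_0\Gamma'^{-1/(2j)}$. If $H\le1$, then (21) gives (19). If $H>1$, then $j\gtrsim\log\Gamma'$. In that case use (20) with $k=\lfloor c_0\log\Gamma'\rfloor$, where the absolute constant $c_0$ is so small that $k\le j$ and $C^k\le\sqrt{\Gamma'}$. Then
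$$q\lesssim\eta\Gamma'/k^2\lesssim\eta k^{-2}\Gamma'^{1-1/(2k)},$$
which completes the proof of (19).

By Proposition 1(a), there is an $A_\alpha\ge1$ such that, with probability at least $1-\alpha$,
$$\sqrt N\int_{20}^{40}|\hat F-F_\nu|\le A_\alpha(1+q).$$
The test that rejects when $T_R>A_\alpha$ therefore has level $\alpha$. Suppose it accepts on this event. Then Lemma 3 applies with $\eta=3A_\alpha(1+q)/\sqrt N$. For large $n$, (20) with $k=1$ shows that $q$ is bounded by an absolute constant. Now (19) gives $\sqrt Nq\le C_\alpha'\Psi_r(\Gamma)$. For larger $q$, the test has power at least $1-\alpha$. □
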